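# CONTEMPLATION VS. INTUITION. A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM.

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Cho and Rubinchik describes the long-run memory of an agent who switches between a cognitive and an impulsive regime. For a fixed memory weight $\beta\in(0,1)$, it asserts convergence to an autoregression plus a residual that vanishes with a smoothing parameter $\sigma$. As stated, the theorem is false for every such $\beta$.

Under the same high-cost assumption, the residual does vanish if $\beta\to1$ as well. The proof is a single quadratic inequality, and it gives the best possible general order in $1-\beta$. For fixed $\beta$, convergence in distribution is proved for almost every level of inhibition, and for every level if the switching rule is Lipschitz.

J.E.L. *Classification numbers.* D01, C62.
Keywords: two-system decision-making, adaptive learning, constant step size, coupling.

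## 1. Motivation and related research

Where does the memory of a two-system decision maker settle? Cho and Rubinchik (2017), henceforth CR, answer this question in their Theorem 1.¹ For a fixed weight $0<\beta<1$ on the past, it makes two claims.

(I) The memory $X_t$ converges in distribution, and the limit has finite mean and variance.

(II) The limit equals $(1-\beta)\sum_{j\ge0}\beta^j\tilde Z^\sigma_{t-j}+T^\sigma$. Here $\tilde Z^\sigma$ is the payoff at the stationary point of a smoothed model, and $T^\sigma\to0$ in distribution as $\sigma\to0$.

I do not prove this statement at its printed strength, because claim (II) is false (proposition 1). Theorem 1 below proves the decomposition, for every inhibition level $h$, with the additional limit $\beta\to1$. CR take that limit in their own applications. Theorem 1 also proves claim (I) for every $\beta$ and almost every $h$. For the unsmoothed model, I leave (I) open on the remaining null set.

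The main idea is a choice of norm. When thinking is costly, a change of regime pushes the memory back towards its stationary point, always along the same direction. In a norm adapted to that direction, switching contributes a term of favorable sign to the mean squared error. That term can be dropped. No differential equation, smoothing or martingale convergence theorem is needed.

¹ Statement numbers refer to the manuscript version of CR. I have not seen the journal text, and I know of no other proof or correction of the theorem.

### 1.1. Where the tools come from.

1.1.1. *Monotone drift.* Expanding a squared distance is a standard device in stochastic approximation, going back to Robbins and Monro (1951). See Nedić and Bertsekas (2001) for constant steps and nonsmooth problems. Bianchi et al. (2017) treat general monotone operators, and Borkar (2026) treats drifts that jump across a manifold, both through continuous-time limits. The observation made here is that CR's cost assumption makes the drift monotone in a suitable norm.

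1.1.2. *Forgetting the initial condition.* For learning models with Lipschitz choice probabilities, convergence results are classical, cf. Norman (1968) and Barnsley et al. (1988). Lemma 4 is a variant of the method of renovating events, cf. Borovkov and Foss (1992).

1.1.3. *Typical thresholds.* Deterministic piecewise contractions of an interval are asymptotically periodic for almost all thresholds (Nogueira et al., 2016). Gaivão (2022) obtains exceptional sets of dimension zero. Lemma 3 borrows from this literature the idea of varying the threshold and comparing the number of itineraries with the rate of contraction.

None of these results is invoked in the proofs.

## 2. The model

### 2.1. The environment.

A problem is simple with probability $w$. A difficult problem is detected with probability $z$. The cognitive unit solves simple and difficult problems with probabilities $a$ and $g$, and the impulsive unit with probabilities $p$ and $b$. All these numbers lie in $(0,1)$, except that $a=1$ is allowed.

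Success and failure pay $r_m$ and $-l_m$ on a simple problem, and $r_f$ and $-l_f$ on a difficult one. The cognitive unit also bears a cost $\kappa$. The payoff is recorded in the coordinate of the acting unit (cognitive first), and the other coordinate is zero.

In the *cognitive regime* the cognitive unit always acts, and the payoff vector is $U_t$. In the *impulsive regime* it acts only on detected difficult problems, and the payoff vector is $V_t$. Compute both vectors from the same draws. The pairs $(U_t,V_t)$, $t\in\mathbb Z$, are then i.i.d. with finitely many values. Their means are denoted by $\bar U=(\hat C,0)$ and $\bar V=(\bar C,\bar I)$.

Call a period a *setback* if a difficult problem is detected and the cognitive unit fails. A setback has probability $\delta=(1-w)z(1-g)>0$, and it gives the same payoff in both regimes:
$$U_t=V_t=u\overset{\text{def}}{=}(-l_f-\kappa,\,0).$$

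The following assumption of CR is maintained throughout.

**Assumption 1.** [High cognitive cost] $\Delta\overset{\text{def}}{=}\bar C-\bar I-\hat C>0$.

### 2.2. Memory dynamics.

The memory is $X_t=(C_t,I_t)$, with $X_0$ given. Let $\ell(C,I)=C-I$ and $y_t=\ell(X_t)+h$. Then
$$X_{t+1}=\beta X_t+(1-\beta)Z_t,\qquad Z_t=S_tU_t+(1-S_t)V_t,\tag{1}$$
where $S_t=1$ if $y_t>\Theta_t$ and $S_t=0$ if $y_t<\Theta_t$. At a tie, $S_t\in[0,1]$ is chosen in any way that does not anticipate $(U_t,V_t)$ or later draws.

The thresholds $\Theta_t\in[-\infty,\infty]$ are i.i.d. and independent of the payoffs. At *noise level* $\tau\geq0$ they satisfy $\mathsf P(\Theta_t<y)=\eta^\tau(y)$.

- The original model has $\tau=0$ and $\Theta_t=0$, so $\eta^0(y)=\mathbb 1_{y>0}$.
- For $\tau>0$, as in CR, $\eta^\tau\colon\mathbb R\to[0,1]$ is continuous and nondecreasing. As $\tau\to0$, it converges to $\eta^0$ at every $y\ne0$.

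*Interpretation.* A random threshold stands for a control unit that misreads its memory. It allows one argument to cover both the original and the smoothed model.

**Notation.** Put $d=\bar V-\bar U$, so that $\ell(d)=\Delta$. Choose a nonzero linear form $\lambda$ with $\lambda(d)=0$. Since $\Delta\neq0$, the forms $\ell$ and $\lambda$ are independent. Hence
$$\langle x,x'\rangle=\ell(x)\ell(x')+\lambda(x)\lambda(x')$$
is an inner product. Its norm is used throughout, and it satisfies
$$\langle x,d\rangle=\Delta\,\ell(x),\qquad|\ell(x)|\le\|x\|.\tag{2}$$
Let $D$ be the diameter of the set of all values of $U_t$ and $V_t$, and put
$$\epsilon_\beta=D\sqrt{\frac{1-\beta}{1+\beta}}.$$

By (1), $\|X_t-u\|\le\beta^t\|X_0-u\|+D$. So the memory is bounded, and $\|X_t-u\|\le D+1$ from some nonrandom date $t_0$ on. Each setback multiplies $X_t-u$ by $\beta$. Thus, for $t\ge t_0+N$,
$$\text{setbacks in periods }t-N,\dots,t-1\quad\Longrightarrow\quad\|X_t-u\|\le\beta^N(D+1).\tag{3}$$

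## 3. Benchmark: a control unit that ignores the memory

Suppose the cognitive regime is chosen with a fixed probability $s$. The mean payoff is then $\bar V-sd$. The corresponding value of $y$ is $B-\Delta s$, where $B=\ell(\bar V)+h$. Exactly one value of $s$ agrees with the switching rule.

**Lemma 1.** *For each $\sigma\ge0$ there is a unique pair $(y^\sigma,s^\sigma)$ with*
$$y^\sigma=B-\Delta s^\sigma,\qquad\eta^\sigma(y^\sigma-)\le s^\sigma\le\eta^\sigma(y^\sigma+).$$
*The point $x^\sigma=\bar V-s^\sigma d$ satisfies $\ell(x^\sigma)+h=y^\sigma$. As $\sigma\to0$, $s^\sigma\to s^0$ and $x^\sigma\to x^0$.*

*Proof.* The function $\phi^\sigma(y)=y+\Delta\eta^\sigma(y)$ increases strictly from $-\infty$ to $\infty$. So it reaches or jumps over $B$ at exactly one point, which is $y^\sigma$.

Take nonzero $y'<y^0<y''$. The inequalities $\phi^\sigma(y')<B<\phi^\sigma(y'')$ hold for $\sigma=0$, hence for small $\sigma$. They give $y'<y^\sigma<y''$. Thus $y^\sigma\to y^0$, and the rest follows from $s^\sigma=(B-y^\sigma)/\Delta$. □

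For $\sigma>0$, $x^\sigma$ is CR's point $(C^\sigma,I^\sigma)$. The point $x^0$ is their $(C^*,I^*)$, with their three cases:

- (K) if $\bar I-\bar C<h<-\hat C$, then $y^0=0$ and $s^0=B/\Delta\in(0,1)$;
- (L) if $h>-\hat C$, then $y^0>0$ and $s^0=1$;
- (M) if $h<\bar I-\bar C$, then $y^0<0$ and $s^0=0$.

Using independent coins, let $\tilde Z^\sigma_t$ equal $U_t$ with probability $s^\sigma$ and $V_t$ otherwise. The benchmark memory is the stationary autoregression
$$Y^\sigma_{t+1}=(1-\beta)\sum_{j\ge0}\beta^j\tilde Z^\sigma_{t-j}.$$
The $\tilde Z^\sigma_t$ are independent with mean $x^\sigma$, so
$$\mathsf E\|Y^\sigma_t-x^\sigma\|^2\le(1-\beta)^2D^2\sum_{j\geq0}\beta^{2j}=\epsilon_\beta^2.\tag{4}$$

## 4. Fixed $\beta$: the residual need not vanish

In case (L) the benchmark agent stops using the impulsive unit as $\sigma\to0$. The actual agent may return to it after every long run of bad luck.

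**Proposition 1.** *Let $r_m>0$ and $-\hat C<h<l_f+\kappa$. Then claim (II) fails for every $\beta\in(0,1)$. This holds for the original memory ($\tau=0$) and for the smoothed one ($\tau=\sigma$), whatever the joint distribution of the $\tilde Z^\sigma_t$ and $T^\sigma$.*

*Proof.* Put $\gamma=l_f+\kappa-h>0$ and $c=(1-\beta)r_m/2$. At the point $u$ one has $y=-\gamma$ and $I=0$. By (3), there is an $N$ such that, for large $t$, a run of $N$ setbacks forces $y_t<-\gamma/2$ and $|I_t|\le c$.

If $\tau$ is zero or small, then $\Theta_t\geq-\gamma/2$ with probability at least $1/2$. Independently, $V_t=(0,r_m)$ with probability at least $wp$. When both events follow the run, $I_{t+1}\ge-\beta c+2c\geq c$. Hence
$$\mathsf P(I_{t+1}\ge c)\ge\delta^Nwp/2\quad\text{for all large }t.\tag{5}$$
The set $\{I\geq c\}$ is closed, so any limit distribution obeys the same bound. The bound does not depend on $\sigma$.

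On the other hand, $s^\sigma\to1$, and the second coordinate of $U_t$ is zero. So the second coordinate of $(1-\beta)\sum_j\beta^j\tilde Z^\sigma_{t-j}$ tends to zero in $L^1$, by the triangle inequality alone. If $T^\sigma\to0$ in distribution, the second coordinate of the limit in (II) tends to zero in probability. This contradicts (5). □

**Example 1.** Let all six probabilities equal $1/2$, and let all rewards, losses and $\kappa$ equal $1$. Then $\hat C=-1$, $\bar C=-1/4$ and $\bar I=0$, so assumption 1 holds. Proposition 1 applies with $h=3/2$, and to all nearby parameters.

*Remark 1.* The original argument breaks at CR's Lemma 4, which asserts that $y_t$ converges almost surely. By (1),
$$y_{t+1}-\beta y_t=(1-\beta)(\ell(Z_t)+h).$$
Almost surely, $\ell(Z_t)$ takes each of the values $r_f-\kappa$ and $-l_f-\kappa$ infinitely often. So $y_t$ cannot converge when $r_f+l_f\ne0$. A drift towards $y^\sigma$ does not make $\max\{y_t-y^\sigma,0\}$ a supermartingale.

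## 5. The convergence result

Fix a noise level $\tau\ge0$. The first step shows that the actual memory obeys, in the long run, the same bound (4) as the benchmark.

**Lemma 2.** *For every $h$, $\ \limsup_{t\to\infty}\mathsf E\|X_t-x^\tau\|^2\le\epsilon_\beta^2$.*

*Proof.* Let $\mathsf E_t$ denote expectation given the history before period $t$, and put $s_t=\mathsf E_tS_t$. Then $\eta^\tau(y_t-)\le s_t\le\eta^\tau(y_t+)$. Since $\eta^\tau$ is nondecreasing,
$$G_t\overset{\text{def}}{=}(s_t-s^\tau)(y_t-y^\tau)\ge0.$$
Also $\mathsf E_tZ_t-x^\tau=-(s_t-s^\tau)d$. By (2), therefore,
$$\langle X_t-x^\tau,\ \mathsf E_tZ_t-x^\tau\rangle=-\Delta G_t.$$
Now take the squared norm of $X_{t+1}-x^\tau=\beta(X_t-x^\tau)+(1-\beta)(Z_t-x^\tau)$, and use $\|Z_t-x^\tau\|\le D$. With $v_t=\mathsf E\|X_t-x^\tau\|^2$, this gives
$$v_{t+1}\le\beta^2v_t-2\beta(1-\beta)\Delta\,\mathsf EG_t+(1-\beta)^2D^2.\tag{6}$$
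Drop the middle term and iterate to obtain $v_t\le\beta^{2t}v_0+\epsilon_\beta^2$. □

This is all that the corrected claim (II) requires. Claim (I) needs the agent to forget the initial memory. A run of setbacks brings all paths close together, so it is enough to show that the threshold may never separate them again.

The *reference path from date $t$* is the solution of (1) that starts at $u$ at date $t$ and takes $S=0$ at ties. Its *margin* is
$$\mu_t=\inf_{n\ge0}\beta^{-n}\,|y_{t+n}-\Theta_{t+n}|,$$
where $y_{t+n}$ is computed along that path.

**Lemma 3.** *For Lebesgue-almost every $h$, $\mu_0>0$ almost surely. If $\eta^\tau$ is Lipschitz, this holds for every $h$.*

*Proof.* It suffices that $y_n\neq\Theta_n$ for all $n$, and that $|y_n-\Theta_n|\le\beta^n$ for only finitely many $n$.

Suppose $\eta^\tau$ is Lipschitz. Since $\Theta_n$ is independent of $y_n$, a tie has probability zero and $\mathsf P(|y_n-\Theta_n|\le\beta^n)=O(\beta^n)$. The Borel–Cantelli lemma applies.

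In general, fix all the draws and let $h$ vary. Write $\xi_n(h)=\ell(X_n)$ along the reference path. Period $n$ is cognitive exactly when $h>\Theta_n-\xi_n(h)$. The payoffs take finitely many values, so
$$\xi_{n+j}\in\beta^j\xi_n+F_j$$
for finite sets $F_j$ that depend on neither $n$ nor $h$. Choose $k$ with $(k+1)\beta^k<1$. Call a bounded interval *short* if its length is less than every gap between distinct points of $F_j$, for each $j<k$.

Suppose $\xi_n$ is constant on a short interval $J$. For each $j<k$, at most one of the points $\Theta_{n+j}-\beta^j\xi_n-f$, $f\in F_j$, lies in $J$. Cut $J$ at these points, attaching each to the piece on its left. There are at most $k+1$ pieces. On each piece, every comparison $h>\Theta_{n+j}-\beta^j\xi_n-f$ has a constant outcome. By induction on $j$, the functions $\xi_{n+1},\dots,\xi_{n+k}$ are constant on each piece.

Since $\xi_0$ is constant, any short $J$ thus splits into at most $(k+1)^{\lceil n/k\rceil}$ intervals on which $\xi_n$ is constant. On each of them $y_n=\xi_n+h$ has slope one in $h$. So ties occur for only countably many $h$, and
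$$\operatorname{Leb}\{h\in J:|y_n-\Theta_n|\le\beta^n\}\le2\beta^n(k+1)^{\lceil n/k\rceil}.$$
This is summable by the choice of $k$. By Borel–Cantelli, for each realization of the draws, $\mu_0>0$ for almost every $h\in J$. Cover $\mathbb R$ by countably many short intervals and apply Fubini's theorem. □

**Lemma 4.** *If $\mathsf P(\mu_0>0)>0$, there is a bounded stationary process $X^\infty_t$ such that $X_t-X_t^\infty\to0$ almost surely, for every $X_0$ and every tie rule. It is a time-invariant function of the draws.*

*Proof.* Choose $N$ so large that $\rho=\beta^N(D+1)$ satisfies $\mathsf P(\mu_0>\rho)>0$. Call a date $t$ *good* if periods $t-N,\dots,t-1$ are setbacks and $\mu_t>\rho$. These two requirements are independent, so a date is good with positive probability. The draws are i.i.d., so by the ergodic theorem the good dates are almost surely unbounded in both directions.

Let $Z^\infty_n$ be the period-$n$ payoff of the reference path from the latest good date $t\le n$. Put
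$$X^\infty_{n+1}=(1-\beta)\sum_{j\ge0}\beta^jZ^\infty_{n-j}.$$
This is a bounded, time-invariant function of the draws, hence stationary.

At a good date $t\ge t_0+N$, (3) puts $X_t$ within $\rho$ of the reference path from $t$. Suppose the two paths are within $\beta^n\rho$ at date $t+n$. By (2) and $\mu_t>\rho$, they lie strictly on the same side of the threshold. They receive the same payoff, and so are within $\beta^{n+1}\rho$ at the next date.

By induction, the two paths receive the same payoffs forever. Hence $Z_n=Z^\infty_n$ for all large $n$. From then on, $X_n-X^\infty_n$ shrinks by the factor $\beta$ each period. □

**Theorem 1.** *Let assumption 1 hold, let $0<\beta<1$ and $\sigma,\tau\ge0$, and let $X_t$ be the memory at noise level $\tau$. Define the residual $T^\sigma_t$ by*
$$X_{t+1}=(1-\beta)\sum_{j=0}^\infty\beta^j\tilde Z^\sigma_{t-j}+T^\sigma_{t+1}.\tag{7}$$

*(a) For every $h$,*
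$$\limsup_{t\to\infty}\big(\mathsf E\|T^\sigma_t\|^2\big)^{1/2}\le2D\sqrt{\frac{1-\beta}{1+\beta}}+\|x^\tau-x^\sigma\|.\tag{8}$$
*In the original model ($\tau=0$) and in the smoothed one ($\tau=\sigma$), the right side tends to zero as $\sigma\to0$ and $\beta\to1$, jointly or in either order.*

*(b) For almost every $h$, and for every $h$ if $\eta^\tau$ is Lipschitz, $(X_t,T^\sigma_t)$ converges in distribution to a bounded stationary process. The limit has finite mean and variance, does not depend on $X_0$ or the tie rule, and satisfies (7) and (8).*

*Proof.* (a) Write $T^\sigma_t=(X_t-x^\tau)+(x^\tau-x^\sigma)+(x^\sigma-Y^\sigma_t)$, and apply lemma 2 and (4). The term $\|x^0-x^\sigma\|$ does not depend on $\beta$ and tends to zero by lemma 1.

(b) By lemmas 3 and 4, the difference between $(X_t,T^\sigma_t)$ and the stationary process $(X^\infty_t,\,X^\infty_t-Y^\sigma_t)$ tends to zero almost surely. The bound (8) passes to the limit by bounded convergence. □

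*Remark 2.* The Gaussian smoothing that CR give as their example is Lipschitz. For that smoothed model, part (b) has no exceptional $h$.

## 6. Implications and discussion

This section concerns the original model, with $\tau=\sigma=0$. No value of $h$ has to be discarded as exceptional. The proofs are in the appendix.

### 6.1. How often does the agent think?

CR's comparative statics concern the share of time spent in each regime when recall is almost perfect. They identify that share with its value at the stationary point. Lemma 2 justifies this step.

**Corollary 1.** *For every $h$,*
$$\limsup_{n\to\infty}\Big|\frac1n\sum_{t<n}\mathsf ES_t-s^0\Big|\le\frac{\epsilon_\beta}{\Delta}.$$

### 6.2. Can the residual be made smaller?

The bound (8) holds because the memory and the benchmark concentrate at the same point. Whether the benchmark also captures the fluctuations around that point depends on the case.

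**Proposition 2.** *In cases (L) and (M),*
$$\limsup_t\mathsf E\|T^0_t\|\le D\epsilon_\beta^2/(y^0)^2=O(1-\beta).$$
*In case (K), there is a $c>0$ such that, for all $\beta$ close to one,*
$$\limsup_t\mathsf E\|T^0_t\|\ge c\sqrt{1-\beta}.$$
*The lower bound holds however the i.i.d. sequence $\tilde Z^0_t$ is coupled with the memory.*

So the order $\sqrt{1-\beta}$ in (8) cannot be improved in general.

*Interpretation.* An agent who settles in one regime behaves like the autoregression, up to an error of smaller order. An agent who keeps switching does not, because the control unit holds the memory closer to the threshold than independent coin tosses would.

## 7. Conclusions

With a fixed memory weight, runs of bad luck keep affecting behavior, and removing the smoothing need not remove the residual. With high cognitive costs and almost perfect recall, one inequality places the memory near the stationary point that CR identified. It remains open whether the unsmoothed memory converges in distribution for every $h$, rather than almost every $h$.

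## Appendix A. Proofs

*Proof of corollary 1.* By (1),
$$\mathsf Ey_{t+1}=\beta\,\mathsf Ey_t+(1-\beta)(B-\Delta\,\mathsf ES_t).$$
Average over $t<n$, and use the boundedness of $y_t$ and $y^0=B-\Delta s^0$. This gives
$$\frac1n\sum_{t<n}\mathsf E(y_t-y^0)=-\Delta\Big(\frac1n\sum_{t<n}\mathsf ES_t-s^0\Big)+O(1/n).$$
By (2) and lemma 2, $\limsup_t|\mathsf E(y_t-y^0)|\le\epsilon_\beta$. □

*Proof of proposition 2.* In cases (L) and (M), $Z_t=\tilde Z^0_t$ whenever $|y_t-y^0|<|y^0|$. By Chebyshev's inequality, $\mathsf P(Z_t\ne\tilde Z^0_t)\le v_t/(y^0)^2$. Since $T^0_{t+1}=\beta T^0_t+(1-\beta)(Z_t-\tilde Z^0_t)$,
$$\mathsf E\|T^0_{t+1}\|\le\beta\,\mathsf E\|T^0_t\|+(1-\beta)Dv_t/(y^0)^2.$$
Lemma 2 gives the first claim.

In case (K), $y^0=0$ and $G_t\ge\alpha|y_t|$, where $\alpha=\min\{s^0,1-s^0\}>0$. Summing (6) over $t<n$ gives
$$2\beta(1-\beta)\Delta\alpha\sum_{t<n}\mathsf E|y_t|\le v_0+n(1-\beta)^2D^2.$$
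Therefore $\liminf_t\mathsf E|y_t|\le(1-\beta)D^2/(2\beta\Delta\alpha)$.

Next, let $R_t=\ell(Y^0_t-x^0)$, whose distribution does not depend on $t$. The variable $R_t/\sqrt{1-\beta}$ is a sum of independent centered terms, each bounded by $D\sqrt{1-\beta}$. Its variance is $\operatorname{Var}\ell(\tilde Z^0_t)/(1+\beta)$, and
$$\operatorname{Var}\ell(\tilde Z^0_t)\ge s^0(1-s^0)\Delta^2>0.$$
By Lindeberg's central limit theorem, it has a nondegenerate normal limit as $\beta\to1$. Hence $\mathsf E|R_t|\ge2c\sqrt{1-\beta}$ for some $c>0$ and all $\beta$ close to one.

Finally, $\ell(T^0_t)=y_t-R_t$. So, for $\beta$ close to one,
$$\limsup_t\mathsf E\|T^0_t\|\ge\mathsf E|R_0|-\liminf_t\mathsf E|y_t|\ge c\sqrt{1-\beta}.\qquad\square$$
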